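# Junction Bounds and Subanalytic Value Functions for Regular Analytic Control Problems with Mixed and First-Order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimal control problems with real analytic data and arbitrarily many mixed control-state constraints and first-order state constraints. Consider a compact set on which the strengthened Legendre condition holds and the active constraints are linearly independent. We prove that, on bounded time intervals, the continuous extremals in this set have a uniformly bounded number of junctions and form a subanalytic family. Strict complementarity is not assumed. For linear-quadratic problems with analytic data, path constraints of full rank, and terminal complementarity constraints, the result is global. The value function and the optimal controls are globally subanalytic in the terminal state, and one bound on the number of arcs applies to all local minimizers, whatever the terminal data. This needs neither controllability nor a terminal constraint qualification. For feasible problems of this kind with analytic terminal data and a terminal cost bounded from below, we deduce a Hölder rate for the global solutions of Scholtes's relaxation. An example shows that positive linear independence does not suffice for the bound on the arcs.

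**Keywords** Optimal Control · State Constraints · Junction Points · Complementarity Constraints · Subanalytic Sets · Monotonicity Formula

**Mathematics Subject Classification** 49K15 · 49N60 · 32B20 · 90C33

## 1 Introduction

Our starting point is the following problem with terminal complementarity constraints:

$$
\begin{aligned}
f(x(T))+J(u)&\to\min_{x,u}\\
\dot x=Ax+Bu,\quad x(0)&=0,\\
C_0x+Du\le b_0,\quad C_1x&\le b_1\quad\text{a.e. on }(0,T),\\
g(x(T))\in K,\quad 0\le G(x(T))&\perp H(x(T))\ge0 .
\end{aligned}\tag{OCTCC}
$$

Here $x\in H^1(0,T)^n$, $u\in L^2(0,T)^m$, and $J(u):=\frac12\|x-x_d\|_{L^2}^2+\frac\sigma2\|u-u_d\|_{L^2}^2$. There are $q_0\ge0$ mixed constraints and $q_1\ge0$ state constraints. Whenever we discuss (OCTCC), the following is in force.

**Assumption 1.1** The matrices are constant and $\sigma>0$. The functions $b_0,b_1,x_d,u_d$ are real analytic near $[0,T]$, and $b_1(0)\ge0$. The matrix $E:=\binom{D}{C_1B}$ has full row rank.

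The terminal data $f,g,G,H,K$ remain arbitrary until Section 6.

Benita and Mehlitz [3] introduced (OCTCC) for $q_1=0$ and square integrable data. Under a rank condition on $D$, a Kalman condition, and qualification conditions on the terminal constraints, they proved C-, M-, and S-stationarity of local minimizers. They also showed that KKT points of Scholtes's relaxation [18] have a C-stationary limit, provided they converge strongly.

Their analysis rests on the fact that the complementarity constraint is finite dimensional. To make this precise, call $(x,u)$ *admissible* if it satisfies the dynamics, the initial condition, and the path constraints, and put

$$V(z):=\inf\{J(u)\mid (x,u)\text{ admissible},\ x(T)=z\}.$$

Then (OCTCC) amounts to minimizing $f+V$ under the terminal constraints. How much finite-dimensional theory this makes available depends on what kind of function $V$ is. Optimal trajectories are glued from arcs with different active sets, so the basic question is whether the number of arcs is finite and bounded in $z$.

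This question is old. A finite number of junctions is a common hypothesis in the theory of state constrained problems, see [6, 11, 13]. It can fail for constraints of third order [17]. For independent first-order constraints, the classical regularity result is Lipschitz continuity of the control, due to Hager [10]; see also [5].

Without state constraints, regular optimality systems are differential equations with a continuous, piecewise analytic right-hand side. Finiteness results and uniform bounds for such systems are given in [7, 16, 19, 21], and subanalytic value functions are studied in [22]. With state constraints, the initial state and adjoint no longer determine an extremal, and these results do not apply. Finiteness is known in special situations: for an individual geodesic around one analytic obstacle [1], for one or two obstacles in three dimensions [24], and for a class of continuous linear programs [20]. We know of no general result for several interacting first-order constraints.

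We prove the following.

1. For nonlinear analytic problems on a bounded time interval, the continuous extremals in a compact set of regular points have uniformly boundedly many arcs and form a subanalytic family (Theorem 4.1). Regularity means the strengthened Legendre condition and linear independence of the active constraints.
2. Under Assumption 1.1, the function $V$ and the optimal controls are globally subanalytic, also on the boundary of the reachable set. One bound on the number of arcs holds for all local minimizers of (OCTCC) and all terminal data (Theorem 5.1).
3. If, in addition, the terminal data are analytic, $K$ is semialgebraic, $f$ is bounded from below, and (OCTCC) is feasible, then the global solutions of Scholtes's relaxation approach the solution set at a Hölder rate. Under the hypotheses of [3], bounded KKT points approach the C-stationary set at such a rate (Theorem 6.1).

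The main step is a blow-up argument which controls the switching on all time scales at once. It adapts two tools from obstacle problems, the monotonicity formula of Weiss [23] and the nondegeneracy estimate [8]. For related arguments with several membranes, see [15]. We also use Hager's compatible pairs [10] and chains of ideals of Lie derivatives as in [14]. The proof is indirect and does not give explicit constants.

Section 2 collects preliminaries. Section 3 bounds the switching in analytic complementarity systems, and Section 4 applies this to nonlinear control problems. Section 5 treats (OCTCC) and contains the counterexample. Section 6 deals with the relaxation scheme.

## 2 Notation and preliminaries

### 2.1 Basic notation

We write $|\cdot|$ for the Euclidean norm and $\nabla$ for gradients and Jacobians. The relation $0\le\xi\perp\xi'\ge0$ means $\xi,\xi'\ge0$ and $\xi\cdot\xi'=0$. We put $q:=q_0+q_1$ and split $\xi\in\mathbb R^q$ as $\xi=(\xi_w,\xi_v)\in\mathbb R^{q_0}\times\mathbb R^{q_1}$. A linear complementarity problem with positive definite matrix has a unique solution, which is a Lipschitz function of the constant term.

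A pair $(x,u)$ *has at most $N$ arcs* if its time interval can be divided into at most $N$ intervals with the following property: in the interior of each, $(x,u)$ is analytic, and every path constraint is either active throughout or inactive throughout.

### 2.2 Definable sets

*Definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. A set of functions is a *definable family* if their graphs are the nonempty fibers of one definable set. We use the following facts from [9].

- **(D1)** Semialgebraic sets are definable, and so are restrictions of analytic maps to compact semialgebraic subsets of their domains. First-order formulas preserve definability. Definable set-valued maps have definable selections.
- **(D2)** For a definable family of real functions on intervals, there is $N$ such that each member is analytic and of constant sign on the interiors of at most $N$ intervals which partition its domain. Countable definable sets are finite.
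- **(D3)** A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$. If this limit is zero, the function is $O(\alpha^\theta)$ as $\alpha\searrow0$ for some $\theta>0$.

### 2.3 Compatible pairs

Let $Z_1,\dots,Z_q$ be relatively closed subsets of an open interval, and put $\mathcal I(t):=\{i\mid t\in Z_i\}$. Times $t_1<t_2$ are *compatible* if $\mathcal I(t)\subseteq \mathcal I(t_1)=\mathcal I(t_2)$ on $[t_1,t_2]$. The next lemma is essentially due to Hager [10]. Appendix A contains a proof.

**Lemma 2.1** *Let $\psi$ be continuous and let $\gamma\ge0$ be integrable. If $|\psi(t_2)-\psi(t_1)|\le\int_{t_1}^{t_2}\gamma$ holds for all compatible times, then it holds for all $t_1<t_2$.*

## 3 Switching in analytic complementarity systems

In this section, $y$, $a$, $\rho$ are absolutely continuous, $\mu$ is integrable, and

$$a=(w,v),\quad \lambda=(\dot\rho,-\mu),\quad \dot y=v,\quad 0\le w\perp\rho\ge0,\quad 0\le y\perp\mu\ge0 .\tag{1}$$

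Later, $w\in\mathbb R^{q_0}$ and $y\in\mathbb R^{q_1}$ will be the slacks of the mixed and the state constraints, with multipliers $\rho$ and $\mu$. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applied to $w_i,\rho_i,y_i,v_i$, this gives

$$a\cdot\lambda=\dot a\cdot\lambda=0\quad\text{a.e.}\tag{2}$$

### 3.1 A model system

Fix $q\ge1$, an integer $d\ge1$, and $\Lambda\ge1$.

**Definition 3.1** Let $\varepsilon\ge0$. An *$\varepsilon$-solution* on a compact interval is a Lipschitz function $X=(X_{-1},X_0,\dots,X_d)$, with $X_{-1}=y$, $X_0=(a,\rho)$, and $X_1,\dots,X_d\in\mathbb R^q$, which has the following properties. The relations (1) hold for some bounded $\mu$. There is an $\varepsilon$-Lipschitz symmetric matrix function $M$ with eigenvalues in $[\Lambda^{-1},\Lambda]$ such that, with $X_{d+1}:=0$,

$$|M\dot a-\lambda-X_1|\le\varepsilon\sum_{i\le0}|X_i|,\qquad |\dot X_j-X_{j+1}|\le\varepsilon\sum_{i\le j}|X_i|\quad(1\le j\le d)\tag{3}$$

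almost everywhere.

A compact interval is *simple* if at least one of the $2q$ functions $w_i,\rho_i,y_i,\mu_i$ vanishes almost everywhere on it. Let $\kappa(X,I)\in\mathbb N\cup\{\infty\}$ be the least number of simple intervals needed to cover $I$. This number is monotone and subadditive in $I$.

**Proposition 3.1** *There is $N=N(q_0,q_1,d,\Lambda)$ such that $\kappa(X,I)\le N$ for every $1$-solution on an interval $I$ of length at most one.*

The proof occupies Sections 3.1–3.3. We begin with three elementary properties.

- **(P1)** For $c>0$ and $0<r\le1$, the functions $\tau\mapsto c\,r^jX_j(t_0+r\tau)$ form an $r\varepsilon$-solution.
- **(P2)** Time can be reversed. With $\Sigma(\xi_w,\xi_v):=(\xi_w,-\xi_v)$, one replaces $t,a,M$ by $-t,\Sigma a,\Sigma M\Sigma$, and $X_j$ by $(-1)^j\Sigma X_j$ for $j\ge1$.
- **(P3)** By (2), we have $\dot a\cdot M\dot a=\dot a\cdot(M\dot a-\lambda)$. Hence
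$$|\dot a|+|\lambda|\le C|M\dot a-\lambda|,\tag{4}$$
and $|\dot X|+|\mu|\le C|X|$ if $\varepsilon\le1$. Consequently, $\varepsilon_n$-solutions on a fixed interval with $\varepsilon_n\to0$ which are bounded at one point have a subsequence converging uniformly to a $0$-solution. Here the derivatives and $\mu^n$ converge weakly-$*$, and $M^n$ tends to a constant matrix.

The transformations in (P1) and (P2) preserve $\kappa$.

**Lemma 3.1** *Let $\varepsilon_n$-solutions $X^n$ with $\varepsilon_n\to0$ converge uniformly on $I$ to $X^\infty$, where $X^\infty_{-1}=0$ and $X^\infty_0=0$. Then $X_1^\infty=(0,\mu^\infty)$ with a continuous function $\mu^\infty\ge0$. If $\mu_i^\infty>0$ on a compact interval $I'\subset\operatorname{int}I$, then $y_i^n=0$ on $I'$ for large $n$.*

*Proof* The first assertion follows from (3). Fix $t_0\in I'$ and put $\xi:=X_1^\infty(t_0)$. Let $\gamma$ be the smallest positive component of $\xi$, and let $\theta:=\gamma/(4\Lambda^2)$. Choose $h>0$ such that $|M^n\dot a^n-\lambda^n-\xi|\le\theta$ a.e. on $[t_0-2h,t_0+2h]\subset I$ for large $n$.

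Consider $z_n:=\xi_v\cdot y^n\ge0$ on this interval. Almost everywhere on $\{z_n>0\}$, there is a component $j$ with $\xi_j\ge\gamma$ and $\lambda^n_j=0$. There we have $|\dot a^n|\ge\gamma/(2\Lambda)$, and (2) yields

$$\ddot z_n=\xi\cdot\dot a^n\ge\dot a^n\cdot M^n\dot a^n-\theta|\dot a^n|\ge\frac{\gamma\theta}{2\Lambda}=:\beta .$$

Suppose $z_n(t)>0$ for some $t$ with $|t-t_0|\le h$. Move from $t$ in a direction in which the derivative of $z_n$ is nonnegative. Then $z_n$ stays positive and is at least $\beta h^2/2$ at distance $h$. This is impossible for large $n$, because $z_n\to0$ uniformly. Thus $y_i^n=0$ on $[t_0-h,t_0+h]$. Finitely many such intervals cover $I'$. □

### 3.2 Critical sequences

A *critical sequence* consists of $\varepsilon_n$-solutions $X^n$ on $[0,1]$ such that $\varepsilon_n\to0$, $\kappa(X^n,[0,1])\to\infty$, and $X^n\to X^\infty\ne0$ uniformly. Its *degree* is the largest $j$ with $X_j^\infty\not\equiv0$.

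If $\kappa(X^n,I_n)\to\infty$, subadditivity provides subintervals whose lengths tend to zero and on which $\kappa$ still tends to infinity. We may rescale them to $[0,1]$, normalize the maximum of $|X^n|$ to one, and use (P3). Hence a critical sequence exists if Proposition 3.1 fails.

Assume this, and let $k$ be the least degree of a critical sequence. Critical sequences of degree $k$ are called *minimal*. For such a sequence, put

$$\delta_n(t):=\max_{j<k}|X^n_j(t)|^{1/(k-j)},\qquad Z:=\{t\mid X_j^\infty(t)=0\text{ for all }j<k\}.$$

Note that $\delta_n(t)\to0$ if and only if $t\in Z$.

**Lemma 3.2** *Let $\{X^n\}$ be minimal.*

1. *We have $k\ge1$, and $X_k^\infty$ is a nonzero constant.*
2. *Every compact interval $I$ with $\kappa(X^n,I)\to\infty$ meets $Z$.*
3. *If $\kappa(X^n,[t_n,t_n+r_n])\to\infty$, then a subsequence of $\tilde X_j^n(\tau):=r_n^{j-k}X_j^n(t_n+r_n\tau)$ is minimal. It satisfies $\tilde X_k^\infty=X_k^\infty$ and $\tilde\delta_n(\tau)=\delta_n(t_n+r_n\tau)/r_n$.*

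*Proof* 1. Suppose $k\le0$. Then $X_0^\infty$ is constant by (4). If a component of $w^\infty$ or $\rho^\infty$ is positive, then $[0,1]$ is simple for large $n$. If $v_i^\infty\neq0$, then $y_i^n$ is strictly monotone, so $\mu_i^n=0$ a.e. In the remaining case, $y^\infty$ is a nonzero constant, and again some $\mu_i^n$ vanishes. Each case contradicts criticality. Hence $k\ge1$, and $\dot X_k^\infty=X_{k+1}^\infty=0$.

2. Along a subsequence, choose intervals $I_n\subseteq I$ which shrink to a point $t^*$ and satisfy $\kappa(X^n,I_n)\to\infty$. Suppose $X_j^\infty(t^*)\neq0$ for some $j<k$. After rescaling $I_n$ and normalizing, all components of index greater than $j$ tend to zero. This gives a critical sequence of degree less than $k$, which is impossible.

3. We have $\tilde X_k^n\to X_k^\infty$ and $\tilde X_j^n\to0$ for $j>k$. If $\tilde X^n$ were unbounded, normalization would give a critical sequence of degree less than $k$. So (P3) applies. The formula for $\tilde\delta_n$ follows from the definition. □

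The next lemma shows that switching cannot be spread over an unbounded number of scales around one point.

**Lemma 3.3** *Let $\{X^n\}$ be minimal and let $\kappa(X^n,[t_n,1])\to\infty$. Along a subsequence, there are $r_n\in(0,1-t_n]$ for which one of the following holds:*

- *(i) $r_n=O(\delta_n(t_n))$ and $\kappa(X^n,[t_n,t_n+r_n])\to\infty$;*
- *(ii) $\delta_n(t_n)=o(r_n)$ and $\kappa(X^n,[t_n+r_n/2,t_n+r_n])\to\infty$.*

*Proof* We may assume $\varepsilon_n\le1$ and $M^n\to M^\infty$. Put $T':=1-t_n$ and $\delta:=\delta_n(t_n)$. We move $t_n$ to the origin and drop the index $n$. All constants below are independent of $n$. Let

$$M_0:=M(0),\qquad e:=\frac{X_k(0)}{(k-1)!},\qquad e^\infty:=\frac{X_k^\infty}{(k-1)!},\qquad\omega(r):=\frac\delta r+r .$$

*Step 1: normalized equations.* For $r\in(0,T']$ with $r\ge\delta$, put $X^{[r]}_j(\tau):=r^{j-k}X_j(r\tau)$. At $\tau=0$, the component of index $k$ equals $(k-1)!\,e$, and all others are $O(\omega(r))$. By (P1) and (P3), the function $X^{[r]}$, its derivative, and its multiplier are bounded on $[0,1]$. The errors in (3) and the oscillation of the matrix are therefore $O(r)$. Integrating the equations for $X_d,\dots,X_1$ in turn gives

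$$M_0\dot a^{[r]}-\lambda^{[r]}=\tau^{k-1}e+O(\omega(r))\quad\text{a.e. on }[0,1].\tag{5}$$

For positive $t\in[\delta,T']$, define the bounded functions

$$\hat y:=\frac{y}{t^{k+1}},\quad\hat a=(\hat w,\hat v):=\frac a{t^k},\quad\hat\rho:=\frac\rho{t^k},\quad\hat\mu:=\frac\mu{t^{k-1}},\quad\hat p:=(M_0\hat a)_v .$$

A prime denotes $t\,\frac{d}{dt}$. Integrating the first $q_0$ rows of (5) over $[0,1]$ yields

$$(M_0\hat a)_w-\hat\rho=e_w/k+O(\omega).\tag{6}$$

Used for $\tau\in[\frac12,1]$, equation (5) also gives $M_0\dot a-\lambda=t^{k-1}(e+O(\omega(t)))$. Let $\mathcal Q:=\frac12\hat a\cdot M_0\hat a$. Together with (2), we obtain

$$\hat y'=\hat v-(k+1)\hat y,\qquad \hat p'=-k\hat p+e_v-\hat\mu+O(\omega),\qquad \mathcal Q'=-2k\mathcal Q+e\cdot\hat a+O(\omega).$$

By (6) and $\hat w\cdot\hat\rho=0$, we have $2\mathcal Q=e_w\cdot\hat w/k+\hat v\cdot\hat p+O(\omega)$. Thus $\mathcal Q'=-k\hat v\cdot\hat p+e_v\cdot\hat v+O(\omega)$. Using $\hat y\cdot\hat\mu=0$, we arrive at

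$$\big(\mathcal Q-e_v\cdot\hat y-(k+1)\hat y\cdot\hat p\big)'=-(2k+1)\,\hat y'\cdot\hat p+O(\omega).\tag{7}$$

*Step 2: a monotonicity formula.* Define

$$\ell(v):=\min_{w\ge0}\Big\{\tfrac12(w,v)\cdot M_0(w,v)-e_w\cdot w/k\Big\}.$$

This function is strongly convex with modulus $1/\Lambda$. It is continuously differentiable with $\nabla\ell(v)=(M_0(w(v),v))_v$, where $w(v)$ is the minimizer. By (6), $\hat w$ is the minimizer for $v=\hat v$ after an $O(\omega)$ change of the linear term. Hence $\hat p=\nabla\ell(\hat v)+O(\omega)$. By (7), the bounded function

$$\Phi:=\mathcal Q-e_v\cdot\hat y-(k+1)\hat y\cdot\hat p+\frac{2k+1}{k+1}\,\ell\big((k+1)\hat y\big)$$

satisfies

$$\Phi'=-(2k+1)\,\hat y'\cdot\big(\nabla\ell(\hat v)-\nabla\ell(\hat v-\hat y')\big)+O(\omega)\le-\frac{|\hat y'|^2}{\Lambda}+C\omega .$$

The integral of $\omega$ over $[\delta,T']$ with respect to $dt/t$ is at most two. Therefore

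$$\int_{[\delta,T']}|\hat y'|^2\,\frac{dt}t\le C.\tag{8}$$

*Step 3: profiles.* A *profile* is a constant tuple $(\bar y,\bar a,\bar\rho,\bar\mu)$ with

$$\bar a=(\bar w,(k+1)\bar y),\quad kM^\infty\bar a-(k\bar\rho,-\bar\mu)=e^\infty,\quad 0\le\bar w\perp\bar\rho\ge0,\quad0\le\bar y\perp\bar\mu\ge0 .$$

The principal submatrices of $M^\infty$ are invertible, so the support of $\bar a$ determines the profile. Thus there are finitely many profiles. Choose $\gamma>0$ such that the vectors $\bar a$ of distinct profiles have distance more than $2\gamma$. No profile is zero, because $e^\infty\ne0$. We attach one equation to each profile:

- If $(\bar w,\bar y,\bar\rho)\ne0$, choose a positive component $\bar w_i$, $\bar y_i$, or $\bar\rho_i$. Attach $\rho_i=0$, $\mu_i=0$, or $w_i=0$, respectively.
- Otherwise, choose $\bar\mu_i>0$ and attach $y_i=0$.

Call $[r,2r]$ *$\theta$-quiet* if $[r/2,4r]\subseteq[\delta,T']$, $\omega(r)\le\theta$, and $\int_{r/2}^{4r}|\hat y'|^2\,dt/t\le\theta$. We claim that the following holds for some $\theta>0$ and all large $n$. On each $\theta$-quiet interval, $\hat a$ stays within distance $\gamma$ of the vector $\bar a$ of some profile, and the equation attached to this profile is satisfied.

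Suppose not, and take counterexamples with $n\to\infty$ and $\theta\to0$. A subsequence of the corresponding functions $X^{[r]}$ converges on $[0,4]$ to a $0$-solution. It satisfies $X_1=\tau^{k-1}e^\infty$ and $X_0(0)=0$, and $y=\tau^{k+1}\bar y$ on $[\frac12,4]$ for some $\bar y$. On $[\frac12,4]$, we thus have $v=(k+1)\tau^k\bar y$, and $(w,\rho)$ is the unique solution of

$$(M^\infty(w,v))_w-\rho=\tau^ke^\infty_w/k,\qquad0\le w\perp\rho\ge0 .$$

Hence $(a,\rho)=\tau^k(\bar a,\bar\rho)$ and $\mu=\tau^{k-1}\bar\mu$ for a profile. The attached equation eventually holds on $[1,2]$. This follows from uniform convergence in the first case above, and from Lemma 3.1 in the second. This contradiction proves the claim.

*Step 4: counting.* Consider the intervals $[r,2r]$ with $r=2^{-l}T'\ge\delta$ and $l\ge1$. Together with $I_0:=[0,\min\{2\delta,T'\}]$, they cover $[0,T']$. The numbers $\omega(r)$ sum to at most four. By (8), at most $C'$ of these intervals are not $\theta$-quiet, where $C'$ is independent of $n$.

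Adjacent quiet intervals have the same profile. So the closure of each maximal run of quiet intervals, finite or infinite, is simple. Consequently,

$$\kappa(X,[0,T'])\le\kappa(X,I_0)+\sum_{\text{not quiet}}\kappa(X,[r,2r])+C'+1 .$$

Along a subsequence, $\kappa$ therefore tends to infinity on $I_0$ or on one of the intervals $[r,2r]$. The first case gives (i). In the second case, put $r_n:=2r$. After passing to a further subsequence, $\delta/r_n$ either tends to zero, which gives (ii), or stays away from zero, which gives (i). □

### 3.3 Proof of Proposition 3.1

We show that minimal sequences do not exist.

*Case A: for every minimal sequence, $Z$ contains at most one point.* Take a minimal sequence and let $t_n$ minimize $\delta_n$ on $[0,1]$. By (P2), we may assume $\kappa(X^n,[t_n,1])\to\infty$ along a subsequence. Apply Lemma 3.3, and rescale $[t_n,t_n+r_n]$ by Lemma 3.2(3). Let $\tilde Z$ belong to the new sequence.

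In alternative (i), the choice of $t_n$ keeps $\tilde\delta_n$ uniformly away from zero. Hence $\tilde Z=\emptyset$, contrary to Lemma 3.2(2). In alternative (ii), we have $0\in\tilde Z$, and Lemma 3.2(2) gives a second point of $\tilde Z$ in $[\frac12,1]$. This contradicts the hypothesis of Case A.

*Case B: for some minimal sequence, $Z$ contains two points.* For $k\ge2$, the function $X_{k-1}^\infty$ has a nonzero constant derivative and cannot vanish twice. So $k=1$. Put $e:=X_1^\infty$. Integrating $M\dot a-\lambda=e$ between two points of $Z$ gives $e_w=0$ and $e_v\ge0$.

Consider any $0$-solution with $X_1=e$ and $Z\ne\emptyset$. By (2) and integration from a point of $Z$,

$$\rho=(Ma)_w,\qquad\tfrac12a\cdot Ma=e_v\cdot y,\qquad\frac d{dt}\big(y\cdot(Ma)_v\big)=a\cdot Ma+e_v\cdot y .$$

If $e_v\cdot y(t)=0$, then $a(t)=0$. Integrating the last identity between $t$ and a point of $Z$ shows that $a$ vanishes in between, and then so do $y$ and $\rho$. Thus

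$$Z=\{t\mid e_v\cdot y(t)=0\},\quad\text{and this set is an interval.}\tag{9}$$

Return to our sequence, and let $2c>0$ be the length of $Z$. By Lemma 3.1, the function $e_v\cdot y^n$ vanishes on the middle half of $Z$ for large $n$. Let $[s_n,t_n]$ be the maximal interval containing this half on which it vanishes. This interval is simple and has length at least $c$. By (P2), we may assume $\kappa(X^n,[t_n,1])\to\infty$ along a subsequence.

Take $r_n$ from Lemma 3.3, and rescale $[t_n-cr_n,t_n+r_n]$ by Lemma 3.2(3). The time $t_n$ becomes $\tau_0:=c/(1+c)$. By Lemma 3.2(2), the set $\tilde Z$ is nonempty, so (9) gives $[0,\tau_0]\subseteq\tilde Z$.

In alternative (i), $\tilde\delta_n(\tau_0)$ stays away from zero, which contradicts $\tau_0\in\tilde Z$. In alternative (ii), Lemma 3.2(2) gives a point of $\tilde Z$ to the right of $\tau_0$. Then $\tau_0$ is an interior point of $\tilde Z$ by (9). By Lemma 3.1, $e_v\cdot y^n$ vanishes near $t_n$ for large $n$. This contradicts the maximality of $[s_n,t_n]$. □

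### 3.4 Analytic systems

Let $\Omega\subseteq\mathbb R^l$ be open. Let $F_0\colon\Omega\to\mathbb R^l$, $F\colon\Omega\to\mathbb R^{l\times q}$, and $\mathsf a\colon\Omega\to\mathbb R^q$ be analytic. We consider absolutely continuous solutions of (1) and

$$\dot\zeta=F_0(\zeta)+F(\zeta)\lambda,\qquad a=\mathsf a(\zeta).\tag{10}$$

**Theorem 3.1** *Assume that $S:=\nabla\mathsf a\,F$ is symmetric and positive definite on $\Omega$, and let $\mathcal K\subset\Omega$ be compact. Then there is $N$ with the following property. For every solution of (1), (10) with values in $\mathcal K$ on an interval of length at most one, this interval can be divided into at most $N$ pieces such that, on each piece and for each $i$, either $a_i=0$ or $\lambda_i=0$ almost everywhere.*

*Proof* We use induction on $q$. The case $q=0$ is trivial. For $q\ge1$, put $M:=S^{-1}$ and $h_1:=M\nabla\mathsf a\,F_0$. Then $M\dot a-\lambda=h_1(\zeta)$. The argument for (4) bounds $\dot a$ and $\lambda$, so the solutions are Lipschitz with a common constant.

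With $\hat F:=F_0-Fh_1$, we have $\dot\zeta=\hat F+FM\dot a$. Define

$$h_{j+1}:=\nabla h_j\,\hat F,\qquad R_j:=\nabla h_j\,FM,\qquad X_j:=h_j(\zeta)-R_j(\zeta)a\qquad(j\ge1).$$

The terms containing $\dot a$ cancel in $\dot X_j$, and we obtain

$$M\dot a-\lambda=X_1+O(|a|),\qquad\dot X_j=h_{j+1}(\zeta)-\Big(\frac d{dt}R_j(\zeta)\Big)a=X_{j+1}+O(|a|).$$

The ring of analytic germs at a point is Noetherian. Hence, near each point, $h_{d+1}=\sum_{j\le d}\Gamma_jh_j$ holds for some $d$ and analytic matrices $\Gamma_j$. Differentiation along $\hat F$ gives such an identity for every larger $d$. By compactness, there is one $d$ with $|h_{d+1}|\le C\sum_{j\le d}|h_j|$ on $\mathcal K$.

Thus $(y,(a,\rho),X_1,\dots,X_d)$ is an $\varepsilon$-solution, where $\varepsilon,d,\Lambda$ do not depend on the solution. By (P1) and Proposition 3.1, the time interval splits into boundedly many simple intervals.

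On a simple interval, $\lambda_i=0$ or $a_i=0$ holds for some $i$. In the first case, we delete the $i$-th constraint, which replaces $S$ by a principal submatrix. In the second case, we solve

$$0=\dot a_i=(\nabla\mathsf a\,F_0)_i+\sum_jS_{ij}\lambda_j$$

for $\lambda_i$ and substitute the result into (10). This replaces $S$ by a Schur complement. In both cases, $\zeta$ solves one of $2q$ fixed analytic systems with $q-1$ constraints and a symmetric positive definite matrix. The induction hypothesis completes the proof. □

On each piece in Theorem 3.1, there is an index set $I$ with $a_I=0$ and $\lambda_i=0$ for $i\notin I$. Therefore

$$\lambda_I=-S_{II}^{-1}(\nabla\mathsf a\,F_0)_I,\tag{11}$$

and $\zeta$ follows one of finitely many analytic vector fields.

## 4 Regular extremals of nonlinear problems

Let $\varphi(x,u)$, $L(x,u)$, $c(x,u)\in\mathbb R^{q_0}$, and $s(x)\in\mathbb R^{q_1}$ be analytic on an open set. We consider the cost $\int L(x,u)\,dt$ under the constraints

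$$\dot x=\varphi(x,u),\qquad c(x,u)\le0,\qquad s(x)\le0.\tag{12}$$

Analytic dependence on time is included by making time a state. Put $\zeta:=(x,u,p,\rho)$ and

$$\mathcal H:=L+p\cdot\varphi+\rho\cdot c,\qquad Q:=\nabla^2_{uu}\mathcal H,\qquad E:=\binom{\nabla_uc}{\nabla s\,\nabla_u\varphi}.$$

**Definition 4.1** An *extremal* is a continuous function $\zeta$ on $[0,\tau]$ which satisfies (12) and, for some continuous nondecreasing $\eta$,

$$dp=-\nabla_x\mathcal H\,dt-\nabla s^\top d\eta,\quad\nabla_u\mathcal H=0,\quad0\le-c\perp\rho\ge0,\quad s\cdot d\eta=0 .$$

A point $\zeta$ is *regular* if $Q$ is positive definite and the rows of $E$ which belong to the constraints vanishing at $\zeta$ are linearly independent.

No boundary conditions are imposed. The regular points form an open set. Hence every compact set of regular points lies in a compact definable one, namely a finite union of closed balls. The next lemma is a version of Hager's theorem [10], and is proved in Appendix A.

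**Lemma 4.1** *For the extremals with values in a given compact set of regular points, $\zeta$ and $\eta$ are Lipschitz with a common constant.*

We can now prove the main result.

**Theorem 4.1** *Let $\mathcal K$ be a compact definable set of regular points, and let $T>0$. Let $\zeta$ range over all extremals $[0,\tau]\to\mathcal K$ with $\tau\le T$. Then the functions $t\mapsto\big(\zeta(t),\int_0^tL\big)$ form a definable family, and there is $N$ such that each of these extremals has at most $N$ arcs.*

*Proof* Around a point of $\mathcal K$, choose a ball on which $Q$ is positive definite, the rows of $E$ active at the center remain independent, and the other constraints do not vanish. The multipliers of those other constraints are zero in this ball, and we omit them.

Finitely many concentric balls of one third of the radius cover $\mathcal K$. By Lemma 4.1, there is $h\in(0,1]$ such that, on every time interval of length $h$, an extremal stays in one of the concentric closed balls of two thirds of the radius.

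On such an interval, put $y:=-s$, $\mathsf a:=-(c,\nabla s\,\varphi)$, and $\mu:=\dot\eta$. Then (1) holds. Differentiating $\nabla_u\mathcal H=0$ gives

$$\dot u=-Q^{-1}\big(\nabla^2_{ux}\mathcal H\,\varphi-\nabla_u\varphi^\top\nabla_x\mathcal H+E^\top\lambda\big).$$

Together with $\dot x=\varphi$, $\dot p=-\nabla_x\mathcal H+\nabla s^\top\lambda_v$, and $\dot\rho=\lambda_w$, this is a system of the form (10). Its matrix $S=EQ^{-1}E^\top$ is symmetric and positive definite.

By Theorem 3.1 and (11), each extremal is a concatenation of boundedly many integral curves of finitely many analytic vector fields. We append $\eta$ and the accumulated cost as states with initial value zero. After decreasing $h$, all flows are analytic near the product of the respective closed ball with $[0,h]$. So they are definable there.

A concatenation is specified by its initial point, the durations of its pieces, and one of finitely many sequences of vector fields. Hence the concatenations form a definable family. Such a concatenation is an extremal in $\mathcal K$ exactly if it stays in $\mathcal K$ and satisfies Definition 4.1 pointwise between its breakpoints. This is a first-order condition on the parameters, which proves the first assertion. The second follows from (D2), applied to the components of $x$, $u$, $c$, and $s$. □

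**Corollary 4.1** *In the setting of Theorem 4.1, let $P$ be a definable set of triples $(\tau,x_0,x_1)$ with $0<\tau\le T$. Suppose that, for each triple, the least cost of joining $x_0$ to $x_1$ in time $\tau$ under (12) is attained by an extremal in $\mathcal K$. Then this least cost is definable on $P$.*

*Proof* It is the minimum of the cost over the members of a definable family which have the given end points. □

The hypothesis can be verified for shortest paths among obstacles. For one smooth boundary, the finiteness of the number of arcs of an individual path is the theorem of Albrecht and Berg [1]. For inner distances on general subanalytic sets, compare [12].

**Corollary 4.2** *Let $\mathcal D:=\{x\in\mathbb R^n\mid s(x)\le0\}$ be compact and connected, where $s$ is analytic and the active gradients $\nabla s_i$ are linearly independent on $\mathcal D$. Then the shortest paths in $\mathcal D$, parametrized with constant speed, have uniformly boundedly many arcs. The inner distance of $\mathcal D$ is subanalytic.*

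*Proof* The set $\mathcal D$ is locally diffeomorphic to a convex set, so its inner diameter is finite. Take $\varphi=u$ and $L=\frac12|u|^2$. A shortest path with constant speed on $[0,1]$ minimizes the cost.

Compute the first variation in local coordinates which contain the active $s_i$. This gives $du=\nabla s^\top d\eta$ on $(0,1)$, where $\eta$ is nondecreasing and $s\cdot d\eta=0$. At a jump, feasibility implies $\nabla s_i\cdot\Delta u\le0$ for the active $i$. Hence $|\Delta u|^2=\sum_i\Delta\eta_i\,\nabla s_i\cdot\Delta u\le0$, so $u$ and $\eta$ are continuous.

With $p=-u$, all these paths lie in one compact set of regular points. Lemma 4.1, applied on compact subintervals of $(0,1)$, extends them to extremals on $[0,1]$. Now Theorem 4.1 and Corollary 4.1 apply. □

## 5 The value function of (OCTCC)

The admissible controls form a closed convex set, and $J$ is strongly convex. Hence $V$ is convex, and each $z\in\operatorname{dom}V$ has a unique optimal pair $(x_z,u_z)$. Weak compactness shows that $V$ is lower semicontinuous. Together with convergence of the norms, it also gives, for admissible pairs,

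$$x_j(T)\to z,\quad\limsup_jJ(u_j)\le V(z)<\infty\quad\Longrightarrow\quad u_j\to u_z\text{ in }L^2.\tag{13}$$

Moreover, strong convexity yields

$$\tfrac\sigma4\|u_z-u_{z'}\|_{L^2}^2\le\Psi(z,z'):=V(z)+V(z')-2V\big(\tfrac{z+z'}2\big).\tag{14}$$

**Lemma 5.1** *Admissible pairs exist. For each $\pi\in\mathbb R^n$, the admissible pair which minimizes $J(u)+\pi\cdot x(T)$ belongs to an extremal on $[0,T]$.*

*Proof* Put $w:=b_0-C_0x-Du$, $y:=b_1-C_1x$, and $v:=\dot y$. Then

$$a=(w,v)=(b_0-C_0x,\ \dot b_1-C_1Ax)-Eu .$$

The affine map $u\mapsto a$ is onto $L^2(0,T)^q$. Indeed, as in [3, Lemma 7.1], one solves this equation for $u$ with a right inverse of $E$ and inserts the result into the dynamics. Admissibility means that $a$ lies in the closed convex set given by $w\ge0$ and $b_1(0)+\int_0^tv\ge0$. This set contains zero.

By surjectivity, there is a Lagrange multiplier $(\rho,\nu)\in L^2(0,T)^q$ such that $-(\rho,\nu)$ is normal to this set at $a$ and

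$$
\begin{aligned}
&\sigma(u-u_d)+B^\top\tilde p+E^\top(\rho,\nu)=0,\\
&-\dot{\tilde p}=A^\top\tilde p+x-x_d+C_0^\top\rho+A^\top C_1^\top\nu,\qquad\tilde p(T)=\pi .
\end{aligned}
$$

Normality implies $0\le w\perp\rho\ge0$. It also implies that $\nu_i$ is nonincreasing on $(0,T)$ and locally constant where $y_i>0$. Thus $p:=\tilde p+C_1^\top\nu$ and $\eta:=-\nu$ satisfy the equations of Definition 4.1. It remains to prove continuity on $[0,T]$.

Eliminating $u$ gives $a=\psi+S(\rho,\nu)$, with $S:=EE^\top/\sigma$ and some $\psi\in H^1(0,T)^q$. In particular, $\rho$ is a Lipschitz function of $(\psi,\nu)$, so all variables have one-sided limits in $(0,T)$. At a jump, complementarity gives $\Delta w\cdot\Delta\rho\le0$. Further, $\Delta\nu_i<0$ requires $y_i=0$, and then $\Delta v_i\ge0$. Hence

$$\Delta(\rho,\nu)\cdot S\Delta(\rho,\nu)=\Delta(\rho,\nu)\cdot\Delta a\le0,$$

and there is no jump.

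Now take times in $(0,T)$ which are compatible with respect to the zero sets of the $w_i$ and $y_i$. Since $v_i=0$ wherever $y_i=0$, their increments satisfy $\Delta a\cdot\Delta(\rho,\nu)=0$. Thus $|\Delta(\rho,\nu)|\le C|\Delta\psi|$. Lemma 2.1 with $\gamma=C|\dot\psi|$ shows that $(\rho,\nu)$ extends continuously to $[0,T]$. □

**Theorem 5.1** *Under Assumption 1.1, the function $V$ has a definable epigraph. For suitable representatives of the controls, the map $(z,t)\mapsto(x_z(t),u_z(t))$ is definable on $\operatorname{dom}V\times[0,T]$. There is $N$, independent of $f,g,G,H,K$, such that every locally optimal solution of (OCTCC) has at most $N$ arcs.*

*Proof* We first remove the compactness requirement of Theorem 4.1 by homogenization. Add time and a constant $\vartheta$ to the state, and replace $(b_0,b_1,x_d,u_d)$ by $\vartheta(b_0,b_1,x_d,u_d)$. Every point of the new problem is regular.

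Take an extremal of the original problem with $\eta(0)=0$, and multiply $(x,u,p,\rho,\eta)$ by a number $\vartheta\in(0,1]$ so small that the result is bounded by one. This gives an extremal of the new problem. The two additional adjoint variables do not enter the other equations. With initial value zero, they are uniformly bounded. So all scaled extremals lie in one compact semialgebraic set.

Apply Theorem 4.1 to this set. Keep the members which are defined on $[0,T]$, start at time zero with $x(0)=0$, and have $\vartheta>0$. Divide $(x,u)$ by $\vartheta$ and the cost by $\vartheta^2$. We obtain a definable family $\mathcal E$ of admissible pairs, with definable cost, which contains all minimizers from Lemma 5.1.

For $z$ in the relative interior of $\operatorname{dom}V$, there is $-\pi\in\partial V(z)$, and hence $(x_z,u_z)\in\mathcal E$. A lower semicontinuous convex function is continuous on segments in its domain. It follows that, for all $z\in\mathbb R^n$,

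$$V(z)=\lim_{r\searrow0}\ \inf\{J(u)\mid(x,u)\in\mathcal E,\ |x(T)-z|\le r\}.$$

So the epigraph of $V$ is definable.

For $z\in\operatorname{dom}V$ and $r>0$, select definably a pair $(x_{z,r},u_{z,r})\in\mathcal E$ with

$$|x_{z,r}(T)-z|+|J(u_{z,r})-V(z)|\le r .$$

By (13), $u_{z,r}\to u_z$ in $L^2$ and $x_{z,r}\to x_z$ uniformly as $r\searrow0$. By (D3), each component of $u_{z,r}(t)$ has a limit in $[-\infty,\infty]$ for every $t$. This limit agrees with $u_z$ almost everywhere. Replacing infinite values by zero gives a definable representative. By (D2), the number of arcs of $(x_z,u_z)$ is bounded independently of $z$.

Finally, let $(x,u)$ be locally optimal for (OCTCC), and put $z:=x(T)$. The segment from $(x,u)$ to $(x_z,u_z)$ is feasible, and the terminal state is constant along it. Strict convexity gives $(x,u)=(x_z,u_z)$. □

Analyticity cannot be replaced by smoothness. For $B=0$ and the constraint $u\ge0$, the optimal control is $\max\{u_d,0\}$, which can have infinitely many arcs for smooth $u_d$.

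The next example shows that the rank condition cannot be replaced by positive linear independence, even if all constraints have order one. Its mechanism is related to the oscillation found by Berkovitz and Pollard [4].

**Example 5.1** Let $T=\sigma=1$, $x_d=(-1,0,0)$, $u_d=0$, and

$$\dot x_1=u_1,\quad\dot x_2=x_3,\quad\dot x_3=u_2,\qquad x_1-x_2\ge0,\quad x_1+x_2\ge0 .$$

Both rows of $E$ equal $(-1,0)$. We claim that the optimal pairs for $z=(\varepsilon,\varepsilon,0)$, $\varepsilon>0$, admit no common bound on the number of arcs.

Comparison with $x_1=x_2=\varepsilon(3t^2-2t^3)$ shows that the optimal states tend to zero uniformly as $\varepsilon\searrow0$. On $(0,1)$, define the distributions

$$m_1:=1+x_1-\ddot x_1,\qquad m_2:=-\big(x_2^{(4)}-\ddot x_2+x_2\big).$$

Optimality gives $\langle m_1,\phi_1\rangle\ge\langle m_2,\phi_2\rangle$ for test functions with $\phi_1\ge|\phi_2|$. So $m_1$ and $m_2$ are measures with $|m_2|\le m_1$. Two-sided variations give $m_1=m_2$ where $x_1+x_2>0$, and $m_1=-m_2$ where $x_1-x_2>0$. Moreover, $m_1\to1$ and $m_2\to0$ as distributions.

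Suppose the number of arcs is bounded. Along a sequence $\varepsilon\searrow0$, some fixed interval then lies in a single arc. For small $\varepsilon$, both constraints must be active on it, so $x=0$ there. Fix such an $\varepsilon$, and let $t_0\in(0,1)$ be the right end of the maximal surrounding interval on which $x=0$.

The measure $m_1$ has no atom at $t_0$, since an atom would make $x_1$ negative. Hence $m_2$ has none either. Just after $t_0$, one constraint is inactive, say $x_1+x_2>0$; the other case is symmetric. There $m_2=m_1\ge0$.

The causal fundamental solution of the fourth-order operator above is $t^3/6+O(t^5)$. Hence $x_2\le0$ just after $t_0$, so both constraints are inactive and $m_1=m_2=0$. It follows that $x_2=0$ and $x_1=\cosh(t-t_0)-1$. These formulas persist as long as both constraints are inactive, and therefore up to $t=1$. This contradicts $x_2(1)=\varepsilon$.

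## 6 Scholtes's relaxation scheme for (OCTCC)

For $\alpha\ge0$, let (OCTCC($\alpha$)) be the problem in which the terminal constraints are replaced by $x(T)\in Z_\alpha$, where

$$Z_\alpha:=\{z\mid g(z)\in K,\ G(z)\ge0,\ H(z)\ge0,\ G_i(z)H_i(z)\le\alpha\text{ for all }i\}.$$

For $\alpha=0$, this is (OCTCC). One part of the next theorem uses the hypotheses of [3, Theorem 8.1].

**Assumption 6.1** We have $q_1=0$ and $q_0<m$, and $K$ is the nonpositive orthant. The pair $(A-BD^\dagger C_0,BY)$ is controllable, where $D^\dagger$ is the pseudoinverse of $D$ and the columns of $Y$ form a basis of $\ker D$. The terminal constraints satisfy MPCC-MFCQ, that is, condition (43) of [3], at all feasible points.

Under this assumption, $\operatorname{dom}V=\mathbb R^n$ by [3, Lemma 7.2]. Moreover, by [3, Theorem 8.1], every strong limit of KKT points of (OCTCC($\alpha$)) as $\alpha\searrow0$ is C-stationary. Theorem 5.1 lets us apply the usual finite-dimensional arguments for definable paths, compare [2].

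**Theorem 6.1** *In addition to Assumption 1.1, let $f,g,G,H$ be analytic and let $K$ be closed and semialgebraic. Let $f$ be bounded from below, and let (OCTCC) be feasible.*

1. *The objective takes only finitely many values on each bounded set of locally optimal solutions of (OCTCC).*
2. *There are $C,\theta>0$ such that, for small $\alpha>0$, every globally optimal control of (OCTCC($\alpha$)) lies within $L^2$-distance $C\alpha^\theta$ of a globally optimal control of (OCTCC).*
3. *Let Assumption 6.1 hold as well, and let $R>0$. There are $C,\theta>0$ such that, for small $\alpha>0$, the control of every KKT point of (OCTCC($\alpha$)) with $\|u\|_{L^2}\le R$ lies within $L^2$-distance $C\alpha^\theta$ of a C-stationary control of (OCTCC).*

*Proof* In each part, the relevant terminal states lie in a fixed closed ball. The terminal data are definable on every such ball.

1. By (13), the terminal state of a locally optimal solution is a local minimizer of $f+V$ on $Z_0$. The values at such minimizers in the ball form a definable set. This set is countable, since each value is the infimum of $f+V$ over the part of $Z_0$ in a ball with rational center and radius. By (D2), it is finite.

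2. Let $\mathcal S(\alpha)$ be the set of minimizers of $f+V$ on $Z_\alpha$. These sets are nonempty and uniformly bounded, and they depend definably on $\alpha$.

Suppose $\alpha_j\searrow0$, $z_j\in\mathcal S(\alpha_j)$, and $z_j\to z$. Since $Z_0\subseteq Z_{\alpha_j}$ and $V$ is lower semicontinuous, we get $z\in\mathcal S(0)$ and $V(z_j)\to V(z)$. Lower semicontinuity then gives $\Psi(z_j,z)\to0$. Hence the definable function

$$\alpha\mapsto\sup_{z\in\mathcal S(\alpha)}\ \inf_{z'\in\mathcal S(0)}\Psi(z,z')$$

tends to zero. The assertion follows from (D3) and (14).

3. The KKT system in [3, Lemma 8.1] has two parts. The first consists of finite-dimensional conditions on $z=x(T)$, on $\pi=p(T)$, and on the terminal multipliers. The second is the optimality system from the proof of Lemma 5.1. By convexity, the second part is solvable if and only if $u=u_z$ and $-\pi\in\partial V(z)$.

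Thus the set $\mathcal T(\alpha)$ of terminal states of KKT points in the ball depends definably on $\alpha$. Let $\mathcal T_0$ be the set of its cluster points as $\alpha\searrow0$. If $\mathcal T_0$ is empty, there is nothing to prove. Otherwise, compactness and (D3) give $\operatorname{dist}(z,\mathcal T_0)\le C\alpha^{2\theta}$ for $z\in\mathcal T(\alpha)$ and some $\theta>0$.

The finite convex function $V$ is Lipschitz on the ball. So (14) yields $\|u_z-u_{z'}\|_{L^2}\le C|z-z'|^{1/2}$ there. In particular, for $z'\in\mathcal T_0$, the control $u_{z'}$ is a strong limit of KKT controls, and hence C-stationary. Combining the two estimates completes the proof. □

## A Proofs of Lemmas 2.1 and 4.1

*Proof of Lemma 2.1* We use induction on the size of $\mathcal I:=\bigcup_{t\in[t_1,t_2]}\mathcal I(t)$. If $\mathcal I$ is empty, the times are compatible.

Suppose first that $\mathcal I(t)\neq\mathcal I$ on all of $[t_1,t_2]$. Then this interval splits into finitely many intervals, each of which misses some $Z_i$ with $i\in\mathcal I$. We apply the induction hypothesis to them and add the estimates.

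Otherwise, let $t_1'$ and $t_2'$ be the first and the last time in $[t_1,t_2]$ with $\mathcal I(t)=\mathcal I$. They are equal or compatible. The preceding argument applies to compact subintervals of $[t_1,t_1')$ and $(t_2',t_2]$. Continuity and addition of the three estimates give the claim. □

*Proof of Lemma 4.1* Fix a regular point $\zeta_0$, with matrices $Q_0$ and $E_0$. Consider a piece of an extremal in the ball of radius $r$ around $\zeta_0$. For small $r$, only constraints which vanish at $\zeta_0$ can be active there.

Take interior times which are compatible with respect to the active sets, with common active set $I$, and denote increments by $\Delta$. The vector $\chi:=(\Delta\rho,-\Delta\eta)$ is supported in $I$. Since $\eta$ is monotone,

$$\Delta x=O(\Delta t),\qquad\Delta p=-\nabla s(x_0)^\top\Delta\eta+O(\Delta t)+O(r)|\Delta\eta| .$$

At both times, $\nabla_u\mathcal H$ and the components of $(c,\nabla s\,\varphi)$ in $I$ vanish. Linearizing these equations at $\zeta_0$ gives

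$$\begin{pmatrix}Q_0&(E_0)_I^\top\\(E_0)_I&0\end{pmatrix}\binom{\Delta u}{\chi_I}=O(\Delta t)+O(r)\big(|\Delta u|+|\chi|\big).$$

The finitely many matrices on the left are invertible by regularity. For small $r$, we conclude $|\Delta\zeta|+|\Delta\eta|\le C\Delta t$. Lemma 2.1 extends this estimate to all pairs of times of the piece. A finite covering of the compact set by such balls gives a common constant. □

## References

1. Albrecht, F., Berg, I.D.: Geodesics in Euclidean space with analytic obstacles. Proc. Amer. Math. Soc. 113 (1991)
2. Basu, S., Mohammad-Nezhad, A.: On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565
3. Benita, F., Mehlitz, P.: Optimal control problems with terminal complementarity constraints. Preprint 2016-08, TU Bergakademie Freiberg
4. Berkovitz, L.D., Pollard, H.: A non-classical variational problem arising from an optimal filter problem. Arch. Rational Mech. Anal. 26 (1967)
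5. Bonnans, J.F.: Lipschitz solutions of optimal control problems with state constraints of arbitrary order. INRIA Research Report 7229 (2010)
6. Bonnans, J.F., Hermant, A.: Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. Ann. Inst. H. Poincaré Anal. Non Linéaire 26 (2009)
7. Brunovský, P.: Regular synthesis for the linear-quadratic optimal control problem with linear control constraints. J. Differential Equations 38 (1980)
8. Caffarelli, L.A.: The obstacle problem revisited. J. Fourier Anal. Appl. 4 (1998)
9. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84 (1996)
10. Hager, W.W.: Lipschitz continuity for constrained processes. SIAM J. Control Optim. 17 (1979)
11. Hartl, R.F., Sethi, S.P., Vickson, R.G.: A survey of the maximum principles for optimal control problems with state constraints. SIAM Rev. 37 (1995)
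12. Kurdyka, K., Orro, P.: Distance géodésique sur un sous-analytique. Rev. Mat. Univ. Complut. Madrid 10 (1997)
13. Malanowski, K., Maurer, H.: Sensitivity analysis for state constrained optimal control problems. Discrete Contin. Dynam. Systems 4 (1998)
14. Novikov, D., Yakovenko, S.: Trajectories of polynomial vector fields and ascending chains of polynomial ideals. Ann. Inst. Fourier 49 (1999)
15. Savin, O., Yu, H.: On the multiple membranes problem. J. Funct. Anal. 277 (2019)
16. Pang, J.-S., Shen, J.: Strongly regular differential variational systems. IEEE Trans. Automat. Control 52 (2007)
17. Robbins, H.: Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. 31 (1980)
18. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. 11 (2001)
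19. Shen, J.: Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. SIAM J. Optim. 24 (2014)
20. Shindin, E., Weiss, G.: Structure of solutions for continuous linear programs with constant coefficients. arXiv:1403.2186
21. Sussmann, H.J.: Bounds on the number of switchings for trajectories of piecewise analytic vector fields. J. Differential Equations 43 (1982)
22. Trélat, E.: Global subanalytic solutions of Hamilton–Jacobi type equations. Ann. Inst. H. Poincaré Anal. Non Linéaire 23 (2006)
23. Weiss, G.S.: A homogeneity improvement approach to the obstacle problem. Invent. Math. 138 (1999)
24. Yang, C.: Geodesics in 3-dimensional Euclidean space with one or two analytic obstacles. arXiv preprint
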